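\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\AoI}{\overline{\texttt{AoI}}}
\newcommand{\err}{\overline{\texttt{e}}}

\begin{document}

\title{Single Process Updating with Time Stamp Errors:\\
A Short Proof of the Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The single process updating problem of Siddiky and Arafa is revisited. A stationary waiting policy is sought that minimizes the average age of information (AoI) under a feasible bound on the mean square time stamp error. Channel delays are i.i.d.\ with a finite second moment, and the error variance is a continuous, convex and nonincreasing function of the server's rest time. A short proof is given of their theorem that a \emph{threshold policy} is optimal, including its description of the threshold. Completing a square gives a lower bound on the AoI that threshold policies attain, and a supporting line of the variance function handles the constraint. Dinkelbach's theorem, Lagrange multipliers and functional derivatives are not needed, and neither is a delay density or a differentiable variance function. Existence and almost sure uniqueness of the optimal policy follow from the same argument.
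\end{abstract}

\section{Introduction}

A monitor judges the freshness of its data by the age of information (AoI), the time since its latest sample was generated \cite{kaul}. It can only do so as accurately as the samples are time stamped. Siddiky and Arafa \cite{sa} model a server whose stamps become more accurate when it rests longer between samples, so that timeliness competes with credibility. Their main theorem concerns a single process, i.i.d.\ channel delays, and an error variance that is convex and decreasing in the rest time. It says that the best stationary policy under an error constraint sleeps until the age reaches a threshold, and it identifies that threshold.

Threshold rules of this kind go back to vehicle holding in public transportation \cite{osuna}. For status updating, the benefit of waiting was shown in \cite{yates}. Under a sampling rate constraint, the optimal threshold is derived in \cite{sun} from infinite dimensional Karush--Kuhn--Tucker conditions, and in \cite{cyr} from Dinkelbach's method \cite{dinkelbach} and duality. It is learned online in \cite{tang}. The constraint in these three works is linear in the waiting time, whereas that of \cite{sa} is not.

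The only earlier proof of the theorem that we know is the one in \cite{sa}. It passes to a family of auxiliary problems by Dinkelbach's theorem, forms a Lagrangian with one scalar and one function-valued multiplier, and takes a functional derivative. It then inverts a map that depends on the scalar multiplier, and eliminates both multipliers by complementary slackness. It uses a density for the delay and a derivative for the variance function, and it takes the existence of the multipliers for granted.

In this work, we name the optimal threshold in advance and compare it directly with every feasible policy. The comparison uses one fact twice: {\it a convex function with a minimum at $\xi$ is minimized over $[y,\infty)$ at $\max(y,\xi)$.} Applied to a square, it bounds the AoI from below in terms of the mean rest time. Applied to the variance function minus a supporting line, it bounds the mean rest time from below. These two bounds prove the theorem for every delay distribution with a finite second moment, every continuous convex nonincreasing variance function, and every feasible error bound.

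The ingredients are classical. The fact above underlies the optimality of deductibles in insurance \cite{arrow,ohlin,gollier}, and our supporting line step is the standard argument for that result. Formula \eqref{eq_ratio} and the root $\xi_0$ below are the Poisson arrival counterparts of expressions in \cite[Sec.~V-A]{sun} and \cite[Sec.~III]{tang}. Our contribution is to combine them into a direct proof for the constrained problem.

\section{System Model and Problem Formulation}

We use the single process model of \cite{sa}. Sample $i$ arrives at time $S_i$ and is delivered at time $D_i=S_i+Y_i$. After delivery $i-1$, the server sleeps for a further $\omega(Y_{i-1})\geq0$ time units, and the next sample arrives $X_i$ time units after it wakes up. The $X_i$'s are exponential with rate $\lambda\in(0,\infty)$. The delays $Y_i\geq0$ are identically distributed, with mean $\mu_Y$ and a finite second moment. The variables $X_i$ and $Y_i$ are independent of each other and of everything up to time $D_{i-1}$.

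As in \cite{sa}, policies are stationary and deterministic. Thus, a {\it policy} is a measurable function $\omega\geq0$, and we require $\E[\omega(Y_i)^2]<\infty$ since otherwise the expected area under the AoI curve between two deliveries is infinite. Fix an epoch $[D_{i-1},D_i)$ and write $Y=Y_{i-1}$, $X=X_i$ and $Y'=Y_i$. The epoch length and the server's {\it rest time} are
\begin{align}
L\triangleq\omega(Y)+X+Y',\qquad Z\triangleq Y+\omega(Y).
\end{align}

Sample $i$ carries a time stamp $S_i'$. Given the timing of the system up to $D_i$, this stamp has mean $S_i$ and variance $h(S_i-X_i-S_{i-1})=h(Z)$. The function $h:[0,\infty)\to[0,\infty)$ is convex, nonincreasing and continuous.\footnote{Convexity already gives continuity on $(0,\infty)$. Continuity at $0$ is used only if $Y=0$ almost surely, since otherwise the root $\xi_0$ in Section~\ref{sec_sgl} is positive.}

The AoI seen at the destination starts the epoch at $Y+S_{i-1}-S'_{i-1}$ and grows with unit slope. The error $S_{i-1}-S'_{i-1}$ has mean zero given $(Y,X,Y')$, so it does not contribute to the expected area. The average AoI, which is the expected area per epoch over the expected epoch length, and the mean square stamp error are therefore
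\begin{align}
\AoI=\frac{\E[YL]+\frac12\E[L^2]}{\E[L]},\qquad \err=\E[h(Z)].
\end{align}

For a given $\tau\geq0$, we call a policy {\it credible} if $\err\leq\tau$. The problem, which is \cite[(18)]{sa}, is
\begin{align}\label{opt_main}
\min_{\omega(\cdot)\geq0}\quad\AoI,\qquad\mbox{s.t.}\quad\err\leq\tau.
\end{align}
We assume that it is feasible. The theorem of \cite{sa} describes its solution through the function
\begin{align}\label{eq_p}
p(\theta)\triangleq\inf_{\omega\text{ credible}}\left\{\E[(Y-\theta)L]+\tfrac12\E[L^2]\right\},\quad\theta\in\mathbb{R}.
\end{align}
We need $p$ only to state the result in the same form.

\section{The Single Process Setting}\label{sec_sgl}

Every policy has $Z\geq Y$, and the policy $\omega(y)=[\xi-y]^+\triangleq\max(\xi-y,0)$ with {\it threshold} $\xi\geq0$ has rest time $Z_\xi\triangleq\max(Y,\xi)$. If a convex function $\varphi$ on $[0,\infty)$ has a minimum at $\xi$, then
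\begin{align}\label{eq_key}
\varphi(Z)\geq\varphi(Z_\xi).
\end{align}
Indeed, either $Z_\xi=\xi$, or $\xi<Z_\xi=Y\leq Z$ and $\varphi$ is nondecreasing to the right of $\xi$.

We first bound the AoI. Let $c\triangleq\frac1\lambda+\mu_Y$, and note that $\E[L]=\E[Z]+\frac1\lambda$. By independence and $\E[X^2]=2/\lambda^2$,
\begin{align}
\E[2YL+L^2]&=\E\left[(Z+X+Y')^2-Y^2\right]\nonumber\\
&=\E[Z^2]+2c\left(\E[Z]+\tfrac1\lambda\right).
\end{align}
Dividing by $2\E[L]$ and completing the square at any $\xi\geq0$ gives
\begin{align}
\AoI&=c+\frac{\E[Z^2]}{2(\E[Z]+1/\lambda)}\label{eq_ratio}\\
&=c+\xi-\frac{\xi^2+2\xi/\lambda-\E[(Z-\xi)^2]}{2(\E[Z]+1/\lambda)}.
\end{align}
Hence, by \eqref{eq_key} with $\varphi(z)=(z-\xi)^2$, every policy satisfies
\begin{align}\label{eq_bound}
\AoI\geq c+\xi-\frac{g(\xi)}{2(\E[Z]+1/\lambda)},
\end{align}
{\it with equality if and only if $Z=Z_\xi$ almost surely,} where
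\begin{align}
g(\xi)\triangleq\xi^2+\frac{2\xi}{\lambda}-\E\left[\left([Y-\xi]^+\right)^2\right].
\end{align}

Next, we choose the threshold. On $[0,\infty)$, the function $g$ is continuous and increases strictly from $g(0)\leq0$ to $\infty$, so it has a unique root $\xi_0$. The error $e(\xi)\triangleq\E[h(Z_\xi)]$ of a threshold policy is continuous and nonincreasing in $\xi$. Both continuity claims follow from dominated convergence. Feasibility implies that $h(x)\leq\tau$ for some $x$, and then $e(\xi)\leq\tau$ for all $\xi\geq x$. We may thus define
\begin{align}\label{eq_xi}
\xi^*\triangleq\min\{\xi\geq\xi_0:~e(\xi)\leq\tau\}.
\end{align}
This threshold is credible, and it attains equality in \eqref{eq_bound} at $\xi=\xi^*$. To prove that it is the unique optimum, it suffices to show that it also minimizes the right hand side of \eqref{eq_bound}, at $\xi=\xi^*$, over credible policies.

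If $\xi^*=\xi_0$, that right hand side is the constant $c+\xi_0$, and there is nothing to show.

If $\xi^*>\xi_0$, then $g(\xi^*)>0$, so the right hand side increases with $\E[Z]$. We must then show that every credible policy has $\E[Z]\geq\E[Z_{\xi^*}]$. By \eqref{eq_xi} and the monotonicity and continuity of $e$,
\begin{align}\label{eq_tight}
e(\xi)>\tau\ \text{ for }0\leq\xi<\xi^*,\qquad e(\xi^*)=\tau.
\end{align}
Take $0<\xi<\xi^*$, and let $-s\leq0$ be the slope of a supporting line of $h$ at $\xi$. The convex function $h(z)+sz$ has a minimum at $\xi$, so \eqref{eq_key} gives, for any credible policy,
\begin{align}
s\left(\E[Z]-\E[Z_\xi]\right)\geq e(\xi)-\E[h(Z)]\geq e(\xi)-\tau>0.
\end{align}
Thus $\E[Z]>\E[Z_\xi]$, and letting $\xi\uparrow\xi^*$ gives $\E[Z]\geq\E[Z_{\xi^*}]$. This completes the proof of optimality and uniqueness.

It remains to express $\xi^*$ as in \cite{sa}. Let $\theta^*$ be the minimum AoI just found. The quantity in braces in \eqref{eq_p} equals $\E[L](\AoI-\theta)$, and $\E[L]\geq1/\lambda$. Hence $p(\theta)$ is positive for $\theta<\theta^*$, zero at $\theta^*$, and negative for $\theta>\theta^*$. If $\xi^*=\xi_0$, equality in \eqref{eq_bound} gives $\theta^*-c=\xi^*$, which is a credible threshold. If $\xi^*>\xi_0$, it gives $\theta^*-c<\xi^*$, while $\theta^*-c\geq0$ by \eqref{eq_ratio}. Then \eqref{eq_tight} says that the threshold $\theta^*-c$ is not credible, and that $\xi^*$ is the smallest solution of $e(\xi)=\tau$.\footnote{If $h$ is strictly decreasing, there is no other solution: $e(\xi_0)>e(\xi^*)$ forces $\Pr(Y<\xi^*)>0$, and hence $e(\xi)<e(\xi^*)$ for all $\xi>\xi^*$.} This establishes \cite[Theorem~1]{sa} in the following form.

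\begin{theorem}\label{thm_main}
Let $\E[Y^2]<\infty$, let $h$ be continuous, convex and nonincreasing, and let problem \eqref{opt_main} be feasible. Then $p$ has a unique root $\theta^*$, which is the optimal value of \eqref{opt_main}. This value is attained by the threshold policy $\omega^*(\cdot)=[\xi^*-\cdot]^+$ with $\xi^*$ as in \eqref{eq_xi}, and every optimal policy satisfies $\omega(Y)=\omega^*(Y)$ almost surely. If the threshold $\theta^*-\frac1\lambda-\mu_Y$ is credible, then it equals $\xi^*$. Otherwise, $\xi^*$ is the smallest solution of
\begin{align}
\E\left[h\left(Y+[\xi-Y]^+\right)\right]=\tau,
\end{align}
and it is the only solution when $h$ is strictly decreasing.
\end{theorem}

\section{Numerical Results}

By \eqref{eq_xi}, the threshold can be computed without evaluating $p$. One solves $g(\xi)=0$, and then solves $e(\xi)=\tau$ only if $e(\xi_0)>\tau$. We give two examples.

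First, take exponential delays with $\mu_Y=1$ and $\lambda=9$, as in the experiments of \cite{sa}, and let $h(x)=\exp(-x)$. Then
\begin{align}
g(\xi)&=\xi^2+\tfrac29\xi-2\exp(-\xi),\\
e(\xi)&=\exp(-\xi)-\tfrac12\exp(-2\xi),
\end{align}
so $\xi_0\approx0.830$ and $e(\xi_0)\approx0.341$. For $\tau\geq e(\xi_0)$, we have $\xi^*=\xi_0$ and $\theta^*\approx1.941$. For $0<\tau<e(\xi_0)$, we have
\begin{align}
\xi^*=-\ln\left(1-\sqrt{1-2\tau}\right).
\end{align}
For instance, $\tau=0.18$ gives $\xi^*=\ln5$ and $\theta^*\approx2.057$.

Second, the theorem covers instances in which no Lagrange multiplier exists. Let $Y$ be uniform on $[0,1]$, let $h(x)=([1-x]^+)^2$, and let $\tau=0$. Since $g(1)>0$ and $e(\xi)>0$ for $\xi<1$, we get $\xi^*=1$. By \eqref{eq_ratio}, $\theta^*-c=\lambda/(2\lambda+2)<1$. Wherever the waiting time is positive, the stationarity condition \cite[(22)]{sa} asks for a multiplier $\gamma$ with $1+\gamma h'(1)=\theta^*-c$. There is none, because $h'(1)=0$.

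\section{Conclusion}

The threshold theorem of \cite{sa}, for a single process under stationary waiting policies, has been derived from two uses of the pointwise inequality \eqref{eq_key}. Under the assumptions of Theorem~\ref{thm_main}, the optimal rule is to take the threshold $\xi_0$ that minimizes the AoI alone and raise it just enough to be credible. The multi-process scheduling problem posed in \cite{sa} lies outside that theorem and has not been addressed here.

\begin{thebibliography}{11}

\bibitem{kaul}
S.~Kaul, R.~D. Yates, and M.~Gruteser.
\newblock Real-time status: How often should one update?
\newblock In {\em Proc. IEEE INFOCOM}, March 2012.

\bibitem{sa}
M.~N.~A. Siddiky and A.~Arafa.
\newblock Status updating with time stamp errors.
\newblock arXiv:2504.05371, April 2025.

\bibitem{osuna}
E.~E. Osuna and G.~F. Newell.
\newblock Control strategies for an idealized public transportation system.
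\newblock {\em Transp. Sci.}, 6(1):52--72, 1972.

\bibitem{yates}
R.~D. Yates.
\newblock Lazy is timely: Status updates by an energy harvesting source.
\newblock In {\em Proc. IEEE ISIT}, June 2015.

\bibitem{sun}
Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff.
\newblock Update or wait: How to keep your data fresh.
\newblock {\em IEEE Trans. Inf. Theory}, 63(11):7492--7508, 2017. arXiv:1601.02284.

\bibitem{cyr}
Y.~Sun and B.~Cyr.
\newblock Sampling for data freshness optimization: Non-linear age functions.
\newblock {\em J. Commun. Netw.}, 21(3):204--219, 2019. arXiv:1812.07241.

\bibitem{dinkelbach}
W.~Dinkelbach.
\newblock On nonlinear fractional programming.
\newblock {\em Manag. Sci.}, 13(7):492--498, 1967.

\bibitem{tang}
H.~Tang, Y.~Chen, J.~Wang, P.~Yang, and L.~Tassiulas.
\newblock Age optimal sampling under unknown delay statistics.
\newblock arXiv:2202.13367, 2022.

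\bibitem{arrow}
K.~J. Arrow.
\newblock Uncertainty and the welfare economics of medical care.
\newblock {\em Amer. Econ. Rev.}, 53(5):941--973, 1963.

\bibitem{ohlin}
J.~Ohlin.
\newblock On a class of measures of dispersion with application to optimal reinsurance.
\newblock {\em ASTIN Bull.}, 5(2):249--266, 1969.

\bibitem{gollier}
C.~Gollier and H.~Schlesinger.
\newblock Arrow's theorem on the optimality of deductibles: A stochastic dominance approach.
\newblock {\em Econ. Theory}, 7:359--363, 1996.

\end{thebibliography}

\end{document}
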